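# Bandit-to-Online Conversions and a 2-Competitive Bayesian Rule for Adaptive Decision Sets

Claude

*Autonomous unpublished manuscript*

Anonymous

## Abstract

We study stochastic bandits with an arbitrary model class, bounded mean rewards and arbitrary feedback. The decision sets are finite, and an adaptive environment chooses them from a family closed under taking nonempty subsets. Our main tool is a *bandit-to-online conversion*. It turns any bandit algorithm into a forecaster that ranks the actions using data it does not control, with loss at most the regret of the algorithm. A reverse conversion loses a factor of two. The minimax regret therefore equals the value of a passive prediction problem up to a factor of two, for every model class and horizon. As an application we introduce *log-optimal sampling*, a Bayesian rule that has no tuning parameter and uses only the posterior law of the mean rewards. For every prior, its Bayesian regret is at most twice the prior average of any regret bound that any algorithm satisfies against adaptive environments. No rule that uses only this posterior law has a smaller factor, and for Thompson sampling the factor is unbounded.

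## 1 Introduction

Many bandit algorithms consist of two parts. An estimator processes whatever data it is given, and an exploration rule turns its output into actions. A model example is the online-to-confidence-set conversion of Abbasi-Yadkori et al. (2012). It takes an online linear regression algorithm with regret $B_n$ and builds confidence sets around its predictions. Optimism then gives bandit regret $\tilde O(\sqrt{dnB_n})$ over $n$ rounds in dimension $d$, however the decision sets are chosen. Foster and Rakhlin (2020) gave a related reduction for general function classes.

It is natural to ask what this separation costs. Is there one estimation problem, and one exploration rule, that together are optimal for *every* model class? For a fixed decision set, optimism is not the answer, because it can miss actions that are poor but informative (Lattimore and Szepesvári, 2017; Hao et al., 2020). The decision-estimation coefficient accounts for such actions. However, the general upper and lower bounds built on it are separated by a term that measures the difficulty of estimation and can be polynomial in the dimension (Foster et al., 2021, 2023; Chen et al., 2024).

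In this paper we answer the question for adaptively chosen decision sets, the setting in which the results of Abbasi-Yadkori et al. (2011, 2012) hold. The right estimation problem is to *rank* the actions, and the separation costs at most a factor of two. The key step runs in the opposite direction from the usual reductions. We show that any bandit algorithm can be made to play any prescribed distribution over the actions, by showing it a suitable random subset of the decision set. The subsets form a chain, and the chain defines a ranking. The details are in Section 2.

Our second contribution concerns Bayesian bandits. Let $f$ be the unknown mean reward function and $D$ the current decision set. *Log-optimal sampling* draws the action from a distribution $\pi$ that maximizes the posterior expectation of

$$\int_{\min_D f}^{\max_D f}\ln \pi\big(\{a\in D: f(a)>u\}\big)\,du .$$

We prove that its Bayesian regret inherits, up to a factor of two, every regret bound that holds against adaptive decision sets. The rule does not run the algorithm that attains the bound, and does not need to know of it. It thus obtains the known bounds for sparse parameters, few actions, small variance and small losses, with no tuning and no added logarithmic factors.

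The closest earlier result is that of Russo and Van Roy (2014), who showed that the Bayesian regret of Thompson sampling (Thompson, 1933) inherits bounds proved through upper confidence bounds. Our theorem places no restriction on the algorithm or on its analysis, and in this generality the statement is false for Thompson sampling. Guha and Munagala (2014) studied constant-factor guarantees for Thompson sampling with independent arms, counting suboptimal plays. Information-directed sampling (Russo and Van Roy, 2018) and the prior-free methods of Xu and Zeevi (2023) apply to general models. Their guarantees combine an information ratio with an entropy, whereas ours compares directly with the best algorithm.

Several ingredients come from elsewhere. Maximizing an expected logarithm is the criterion of Kelly (1956), whose competitive properties were studied by Bell and Cover (1980). For random sets it is the Nash product rule of social choice (Bogomolnaia et al., 2005). Our chain of subsets is built in the manner of the eating procedure of Bogomolnaia and Moulin (2001). The reverse conversion uses multiplicative weights (Freund and Schapire, 1999) and resembles the computation of a maximal lottery (Fishburn, 1984). Rankings serve as comparators for sleeping bandits (Kleinberg et al., 2010). Li et al. (2011) run a bandit algorithm on another policy's data by discarding rounds; our conversion keeps every round and shrinks the decision set instead.

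Our benchmark is always the regret against an environment that may remove actions. We make no claim of optimality relative to the best algorithm for one fixed decision set. Section 4.4 shows that this restriction cannot be dropped.

## 2 Bandit-to-Online Conversion

A *model* consists of a parameter set $\Theta$ and an action space $\mathcal A$, together with a mean reward $f_\theta(a)$ and an observation law $P_\theta(\cdot\mid a)$ for each $\theta\in\Theta$ and $a\in\mathcal A$. All mean rewards lie in an interval of length $G$. The observation may be a noisy reward, but it may also contain more or less than that. We fix a family $\mathcal D$ of finite nonempty subsets of $\mathcal A$ that is closed under taking nonempty subsets. Examples are all finite sets, all sets of at most $K$ actions, and all subsets of one finite set.¹

In round $t$ of the *bandit problem*, the environment presents $D_t\in\mathcal D$. The algorithm chooses $X_t\in D_t$ and observes $Y_t\sim P_\theta(\cdot\mid X_t)$. The environment may base $D_t$ on $\theta$, on the history $H_{t-1}=(D_s,X_s,Y_s)_{s<t}$ and on private randomness. The regret is

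$$R_n=\sum_{t=1}^n r_t,\qquad r_t=\max_{b\in D_t}f_\theta(b)-f_\theta(X_t).$$

We describe an algorithm $\mathsf A$ by its action probabilities $\mathsf A(\cdot\mid H_{t-1},D_t)$. An algorithm with a private random state has such a description too, obtained by averaging over the state given the history.

In round $t$ of the *online ranking problem*, the environment presents $D_t\in\mathcal D$ together with a distribution $q_t$ on $D_t$. The forecaster outputs a ranking of $D_t$, that is, a linear order $\preceq_t$. We read $a\prec_t b$ as "$a$ comes before $b$". Then $X_t\sim q_t$ and $Y_t\sim P_\theta(\cdot\mid X_t)$ are drawn and revealed. The loss is

$$L_n=\sum_{t=1}^n \ell_t,\qquad \ell_t=\max_{b\,\succeq_t\, X_t}f_\theta(b)-f_\theta(X_t).$$

The forecaster pays only if it has placed a better action *after* the sampled one. It has no say in which action is sampled.

After each round the forecaster may append to the history a random variable whose law depends only on the history. Its ranking is a function of this extended history and of $(D_t,q_t)$. As before, the environment may use $\theta$, the history and private randomness.

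**Theorem 1 (Bandit-to-Online Conversion).** *For every bandit algorithm $\mathsf A$ there is a forecaster with the following property. In round $t$ it evaluates $\mathsf A$ on at most $|D_t|$ sets, and after seeing $X_t$ it draws a set $D_t'\subseteq D_t$. For every $\theta$ and every environment of the ranking problem:*

*(i) the sequence $(D_t',X_t,Y_t)_{t\ge1}$ has the law of a run of $\mathsf A$ with parameter $\theta$ against some adaptive environment;*

*(ii) almost surely, for all $t$,*

$$\ell_t\le r_t':=\max_{b\in D'_t}f_\theta(b)-f_\theta(X_t).$$

The actions and observations of the simulated run are the actual ones, and (ii) holds path by path. Hence high-probability bounds for $\mathsf A$ carry over unchanged. So do data-dependent bounds that are expressed through $(X_t,Y_t)$.

**Theorem 2 (Online-to-Bandit Conversion).** *For every forecaster and every $\varepsilon\in(0,1]$ there is a bandit algorithm that evaluates the forecaster $\max\{1,\lceil 4\varepsilon^{-2}\ln|D_t|\rceil\}$ times in round $t$ and has the following property. For every $\theta$ and every bandit environment there is an environment of the ranking problem such that, for all $n$,*

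$$\mathbf E[R_n]\le 2\,\mathbf E[L_n]+\varepsilon Gn .$$

Both theorems are proved in Section 3. Neither conversion uses any knowledge of the model.

Let $R_n^*$ be the infimum over algorithms of the supremum of $\mathbf E[R_n]$ over parameters and environments. Define $L_n^*$ in the same way for forecasters. Theorem 1, and Theorem 2 with $\varepsilon\to0$, give the following.

**Corollary 3 (Equivalence).** *For every model, every family $\mathcal D$ as above and every $n$,*

$$L_n^*\le R_n^*\le 2L_n^* .$$

Confidence sets give one kind of forecaster. Suppose that $U_t(a)\ge f_\theta(a)$ for all $a$, and rank the actions by decreasing $U_t$. Then $\ell_t\le U_t(X_t)-f_\theta(X_t)$, so $L_n$ is at most the sum of the confidence widths at the sampled actions. This sum is what Abbasi-Yadkori et al. (2012) bound. Corollary 3 shows that their two-part design becomes optimal for every model, up to a factor of two, when rankings take the place of confidence sets and Theorem 2 takes the place of optimism.

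¹ All spaces are standard Borel and all maps are measurable. Ties are broken, and maximizers selected, by fixed measurable rules.

## 3 Proofs of Theorems 1 and 2

We need two propositions. The first writes any distribution as a mixture of an algorithm's responses to a chain of decision sets.

**Proposition 4 (Chain Decomposition).** *Let $q$ be a distribution on a set $D$ with $K$ elements. For each nonempty $S\subseteq D$, let $p_S$ be a distribution on $S$. Then there are an enumeration $a_1,\dots,a_K$ of $D$ and a probability vector $(\lambda_1,\dots,\lambda_K)$ such that*

$$q=\sum_{j=1}^K\lambda_j\,p_{S_j},\qquad S_j=\{a_j,\dots,a_K\}.$$

*Finding them requires only $p_{S_1},\dots,p_{S_K}$.*

*Proof.* Start with $S_1=D$ and $v_1=q$. Given a nonnegative vector $v_j$ that vanishes outside $S_j$, let

$$\lambda_j=\min\Big\{\frac{v_j(a)}{p_{S_j}(a)}: a\in S_j,\ p_{S_j}(a)>0\Big\},$$

and let $a_j$ attain the minimum. Put $v_{j+1}=v_j-\lambda_jp_{S_j}$ and $S_{j+1}=S_j\setminus\{a_j\}$. Then $v_{j+1}$ is nonnegative and vanishes outside $S_{j+1}$.

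Since $S_{K+1}$ is empty, $v_{K+1}=0$, which is the claimed identity. Comparing total masses gives $\sum_j\lambda_j=1$. ∎

The second proposition compares regret with ranking loss. For a distribution $q$ on $D$, a ranking $\preceq$ of $D$ and $f:D\to\mathbb R$, define

$$\mathrm{Reg}(q,f)=\sum_a q(a)\Big(\max_{b\in D} f(b)-f(a)\Big),$$

$$\mathrm{Loss}(q,\preceq,f)=\sum_a q(a)\Big(\max_{b\succeq a} f(b)-f(a)\Big).$$

Let

$$g(a)=q(\{b: b\succ a\})-q(\{b: b\prec a\})\in[-1,1]$$

measure how early $a$ is ranked. For a set $S$ with $q(S)>0$, let

$$\bar g(S)=\frac1{q(S)}\sum_{a\in S}q(a)g(a).$$

Finally, write $\{f>u\}$ for the set $\{a\in D:f(a)>u\}$.

**Proposition 5 (Level-Set Inequality).** *We have $\sum_a q(a)g(a)=0$. Moreover, if $q(\{f>u\})>0$ for all $u<\max f$, then*

$$\mathrm{Reg}(q,f)-2\,\mathrm{Loss}(q,\preceq,f)\le\int_{\min f}^{\max f}\bar g(\{f>u\})\,du .$$

*Proof.* Let $\sigma(a,b)$ be $1$, $0$ or $-1$ according as $a\prec b$, $a=b$ or $a\succ b$. Then $g(a)=\sum_b q(b)\sigma(a,b)$, and the first claim follows because $\sigma$ is antisymmetric.

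For nonempty $S$, let $h(S)$ be the $q$-mass of the actions outside $S$ that come before some element of $S$. We express both quantities as integrals over the level $u\in[\min f,\max f)$.

The gap $\max f-f(a)$ is the length of the set of levels with $a\notin\{f>u\}$. The quantity $\max_{b\succeq a}f(b)-f(a)$ is the length of the set of levels for which, in addition, some element of $\{f>u\}$ comes after $a$. Averaging over $a\sim q$, we get, for every $q$,

$$\mathrm{Reg}(q,f)-2\,\mathrm{Loss}(q,\preceq,f)=\int_{\min f}^{\max f}\Big(1-q(\{f>u\})-2h(\{f>u\})\Big)du. \tag{1}$$

Now fix $S$ with $q(S)>0$. Pairs inside $S$ cancel by antisymmetry, so

$$q(S)\,\bar g(S)=\sum_{a\in S}\sum_{b\notin S}q(a)q(b)\sigma(a,b).$$

The actions $b$ that come after all of $S$ have mass $1-q(S)-h(S)$, and for them $\sigma(a,b)=1$. The other actions outside $S$ have mass $h(S)$, and for them $\sigma(a,b)\ge-1$. Therefore

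$$1-q(S)-2h(S)\le\bar g(S). \tag{2}$$

Inserting (2) into (1) finishes the proof. ∎

*Proof of Theorem 1.* The forecaster keeps the simulated history $H'_{t-1}=(D_s',X_s,Y_s)_{s<t}$. On receiving $(D_t,q_t)$, it applies Proposition 4 with

$$q=q_t,\qquad p_S=\mathsf A(\cdot\mid H'_{t-1},S).$$

These distributions are defined because $\mathcal D$ is closed under taking nonempty subsets. The forecaster outputs the ranking $a_1\prec_t\dots\prec_t a_K$. After seeing $X_t$, it draws an index $J_t$ that equals $j$ with probability

$$\frac{\lambda_j\,p_{S_j}(X_t)}{q_t(X_t)},$$

and sets $D_t'=S_{J_t}$. By Proposition 4 these probabilities sum to one.

Almost surely $X_t\in S_{J_t}$. The set $S_{J_t}$ is a final segment of the ranking, so it contains every $b\succeq_t X_t$. This proves (ii).

For (i), condition on $\theta$ and on everything generated up to the announcement of $(D_t,q_t)$, including the private randomness of the environment. The conditional law of $(J_t,X_t,Y_t)$ is

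$$q_t(a)\,P_\theta(dy\mid a)\,\frac{\lambda_jp_{S_j}(a)}{q_t(a)}
=\lambda_j\;\mathsf A(a\mid H'_{t-1},S_j)\;P_\theta(dy\mid a).$$

The same law results if we first draw $J_t\sim\lambda$, then let $\mathsf A$ choose from $S_{J_t}$, and then draw the observation.

Consider therefore the bandit environment that privately simulates the ranking environment, computes the decomposition, draws $J_t\sim\lambda$ and presents $S_{J_t}$. It uses only $\theta$, the past and private randomness. By induction on $t$, a run of $\mathsf A$ against it has the law of $(D_t',X_t,Y_t)_{t\ge1}$. ∎

*Proof of Theorem 2.* The algorithm maintains a history for the forecaster. In round $t$, let

$$K=|D_t|,\qquad M=\max\{1,\lceil4\varepsilon^{-2}\ln K\rceil\},\qquad \eta=\varepsilon/2,$$

and let $q^1$ be uniform on $D_t$. For $i=1,\dots,M$, let $\preceq^i$ be the ranking that the forecaster would output on $(D_t,q^i)$. Let $g^i$ be the function $g$ associated with $(q^i,\preceq^i)$, and set

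$$q^{i+1}(a)=q^i(a)\big(1+\eta g^i(a)\big).$$

By the first claim of Proposition 5, each $q^i$ is a distribution, and it has full support.

The algorithm draws $I$ uniformly from $\{1,\dots,M\}$ and plays $X_t\sim q^I$. It then advances the forecaster with $(D_t,q^I,X_t,Y_t)$. The bandit environment, together with this way of choosing $q_t=q^I$, is an environment of the ranking problem.

For nonempty $S\subseteq D_t$ we have $q^{i+1}(S)=q^i(S)(1+\eta\bar g^i(S))$. Also $q^1(S)\ge1/K$ and $q^{M+1}(S)\le1$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\ln K\ge\sum_{i=1}^M\ln\big(1+\eta\bar g^i(S)\big)\ge\eta\sum_{i=1}^M\bar g^i(S)-\eta^2M .$$

Hence $\frac1M\sum_i\bar g^i(S)\le\frac{\ln K}{\eta M}+\eta\le\varepsilon$ for all nonempty $S$ at once. Proposition 5 now gives

$$\frac1M\sum_{i=1}^M\Big(\mathrm{Reg}(q^i,f_\theta)-2\,\mathrm{Loss}(q^i,\preceq^i,f_\theta)\Big)\le\varepsilon G .$$

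The left-hand side is the conditional expectation of $r_t-2\ell_t$ given the past and $D_t$. Taking expectations and summing over $t$ completes the proof. ∎

## 4 Application to Bayesian Bandits

We first describe the Bayesian problem and the sampling rule. We then derive its regret bound from Theorem 1, and finally examine how far the bound can be improved.

### 4.1 Bayesian Bandits

The parameter $\theta$ is now drawn from a prior $\nu$. The *Bayesian regret* is $\mathbf E[R_n]$, where the expectation includes $\theta$. Let $\nu_t$ be the conditional law of $\theta$ given $H_{t-1}$ and $D_t$.

Call an environment *uninformative* if it chooses the decision sets from the history and from private randomness independent of $\theta$. In that case $\nu_t$ is the usual posterior, computed from the prior and the observations, and the learner needs no knowledge of the environment. If the decision sets depend directly on $\theta$, then they are evidence about it, and computing $\nu_t$ requires knowing how they are generated. Our results cover both cases, provided that $\nu_t$ is the true posterior.

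### 4.2 Log-Optimal Sampling

For a nonempty proper subset $S$ of $D_t$, let

$$w_t(S)=\mathbf E_{\theta\sim\nu_t}\Big[\Big(\min_{a\in S}f_\theta(a)-\max_{a\in D_t\setminus S}f_\theta(a)\Big)_+\Big].$$

This is the expected length of the set of levels $u$ with $\{f_\theta>u\}=S$. The objective in the introduction therefore equals

$$\Psi_t(\pi)=\sum_S w_t(S)\ln\pi(S),$$

where terms of zero weight are omitted. It is concave and upper semicontinuous, and it is finite at the uniform distribution. So it has a maximizer, and the maximum is finite. The resulting rule is shown in Figure 1.

```
for t := 1, 2, ... do
    Receive D_t and form the posterior ν_t
    π_t := a maximizer of Ψ_t over the distributions on D_t
    Play X_t ~ π_t and observe Y_t
end for
```
*Figure 1: Log-optimal sampling (LOS)*

Two special cases are familiar. If one action has reward one and the others have reward zero, then $w_t(\{a\})$ is the posterior probability that $a$ is best, and LOS is Thompson sampling. If there are two actions, with posterior expected regrets $\Delta_1,\Delta_2>0$, then $\pi_t(a)\propto1/\Delta_a$. This resembles the inverse-gap weighting of Abe and Long (1999).

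LOS uses the observation laws only to update the posterior. It never asks how informative an action would be.

### 4.3 Regret Analysis of LOS

The property of LOS that we need is that no ranking can have loss below half of its regret.

**Proposition 6 (Ranking Inequality).** *For every ranking $\preceq$ of $D_t$,*

$$\mathbf E_{\theta\sim\nu_t}\big[\mathrm{Reg}(\pi_t,f_\theta)\big]\le2\,\mathbf E_{\theta\sim\nu_t}\big[\mathrm{Loss}(\pi_t,\preceq,f_\theta)\big].$$

*Proof.* Since $\Psi_t(\pi_t)$ is finite, $\pi_t(S)>0$ whenever $w_t(S)>0$. Let $g$ be associated with $(\pi_t,\preceq)$. Taking expectations in (1) and using (2), we find that the left-hand side minus the right-hand side is at most $\sum_Sw_t(S)\bar g(S)$.

For $|\eta|<1$, the vector $\pi^\eta(a)=\pi_t(a)(1+\eta g(a))$ is a distribution by Proposition 5, and

$$\Psi_t(\pi^\eta)=\Psi_t(\pi_t)+\sum_Sw_t(S)\ln\big(1+\eta\bar g(S)\big).$$

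This function of $\eta$ is maximal at $\eta=0$. Its derivative there, $\sum_Sw_t(S)\bar g(S)$, is therefore zero. ∎

**Theorem 7 (Regret of LOS).** *Run LOS with any prior against any environment, and let $\mathsf A$ be any bandit algorithm. On an extension of the probability space there are sets $D_t'\subseteq D_t$ such that, given $\theta$, the sequence $(D_t',X_t,Y_t)_{t\ge1}$ is a run of $\mathsf A$ against an adaptive environment, and its regrets $r'_t$ satisfy*

$$\mathbf E[r_t]\le2\,\mathbf E[r_t']\qquad\text{for all }t .$$

*If the original environment is uninformative, so is the new one.*

*In particular, suppose that some algorithm has expected regret at most $B_n(\theta)$ for every $\theta$ and every adaptive environment. Then the Bayesian regret of LOS satisfies*

$$\mathbf E[R_n]\le2\,\mathbf E_{\theta\sim\nu}[B_n(\theta)] .$$

*Proof.* The environment and LOS together form an environment of the ranking problem, with $q_t=\pi_t$. Run the forecaster of Theorem 1 on it. This produces the sets $D_t'$, and rankings $\preceq_t$ with $\ell_t\le r_t'$. The environment constructed in the proof of Theorem 1 uses $\theta$ only where the original one does, which gives the claim about uninformative environments.

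Let $\mathcal F_t$ be generated by $H_{t-1}$, $D_t$ and the draws $J_1,\dots,J_{t-1}$ of the forecaster. These draws are made from the observed history, and they do not affect the run of LOS. The conditional law of $\theta$ given $\mathcal F_t$ is therefore still $\nu_t$.

Both $\pi_t$ and $\preceq_t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the action $X_t$ has law $\pi_t$ and is independent of $\theta$. Thus, by Proposition 6,

$$\mathbf E[r_t\mid\mathcal F_t]\le2\,\mathbf E[\ell_t\mid\mathcal F_t]\le2\,\mathbf E[r'_t\mid\mathcal F_t].$$

The last statement follows by summing over $t$ and applying the guarantee of the algorithm conditionally on $\theta$. ∎

The algorithm $\mathsf A$ appears only in the analysis. It may be computationally infeasible, and it may be tuned to the prior and the horizon. In particular, for each prior, the worst-case Bayesian regret of LOS over environments is at most twice the smallest possible, at all horizons simultaneously. The same holds if both worst cases are restricted to uninformative environments.

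The bound does not depend on the size of the decision sets. An infinite decision set can be replaced by a finite subset that contains an $\varepsilon$-optimal action for every $\theta$, when there is one, at a cost of $\varepsilon$ per round.

The next corollary gives four examples. Each rate is known for an algorithm designed for the purpose; the corollary says that one rule attains all of them in Bayesian regret. In (a)–(c) the rewards are linear, $Y_t=\langle\theta,X_t\rangle+\xi_t$, the noise $\xi_t$ has conditional mean zero, and $\theta$ and the actions lie in the unit ball of $\mathbb R^d$. The proof is in Appendix A.

**Corollary 8 (Inherited Bounds).** *For every prior and environment, the Bayesian regret of LOS is:*

*(a) $\tilde O(\sqrt{sdn})$, if $\|\theta\|_0\le s$ almost surely and the noise is 1-sub-Gaussian;*

*(b) $O\big((K\ln(2Kn+1))^{1/4}\sqrt{dn\ln(1+n/d)}\big)$, if the noise is standard Gaussian, $|D_t|\le K$ and $2\le K\le d\le n$;*

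*(c) $\tilde O\big(d\sqrt{\mathbf E\sum_t\sigma_t^2}+d\big)$, if $|\xi_t|\le1$ and $\sigma_t^2$ is the variance of $\xi_t$ given $\theta$ and $X_t$;*

*(d) $O\big(\sqrt{K\Lambda^*\ln|\Theta|}+K\ln|\Theta|\big)$, if $\Theta$ is any finite class, $|D_t|\le K$, and $Y_t\in[0,1]$ has mean $f_\theta(X_t)$, where $\Lambda^*=\mathbf E\sum_t(1-\max_{D_t}f_\theta)$.*

Our results also give a formula for the minimax regret that involves no algorithm. Define the *ranking complexity*

$$V_n=\sup\ \mathbf E\sum_{t=1}^n\ \min_{\preceq}\ \mathbf E\big[\mathrm{Loss}(q_t,\preceq,f_\theta)\mid\mathcal G_t\big].$$

Here $\mathcal G_t$ is generated by $(D_s,q_s,X_s,Y_s)_{s<t}$ and $(D_t,q_t)$. The supremum is over priors and over environments of the ranking problem that ignore the forecaster.

**Theorem 9 (Minimax Regret).** *For every model, $V_n\le R_n^*$. If the parameter, action and observation spaces are finite, then also $R_n^*\le2V_n$.*

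*Proof.* Fix a prior and an environment as in the definition of $V_n$. Given $\mathcal G_t$, the random draws of any forecaster are independent of $\theta$. Its conditional expected loss in round $t$ is therefore at least the inner minimum. Hence $V_n\le L_n^*\le R_n^*$ by Corollary 3.

In the finite case, the bandit problem is a finite zero-sum game. A pure strategy of the learner is a deterministic algorithm. A pure strategy of the opponent is a parameter together with a deterministic rule for choosing the decision sets. By von Neumann's minimax theorem, there are a prior and an environment under which every algorithm has Bayesian regret at least $R_n^*$. This includes LOS. Taking $q_t=\pi_t$ and applying Proposition 6 to the minimizing ranking shows that the Bayesian regret of LOS is at most $2V_n$. ∎

To prove a lower bound against adaptive environments, one may thus choose how the data are collected. For finite models, the best such choice is tight up to a factor of two.

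### 4.4 Limits of the Result

Call a Bayesian rule *blind* if its action distribution is a fixed function of $D_t$ and of the posterior law of $(f_\theta(a))_{a\in D_t}$. Both LOS and Thompson sampling are blind. The next proposition is proved in Appendix B.

**Proposition 10 (Tightness).**

*(a) For every blind rule there are a two-action model, a prior and a function $B$ with $\mathbf E[B(\theta)]=1/2$ such that some algorithm has regret at most $B(\theta)$ against all environments, while the rule has Bayesian regret at least $1-2^{-n}$ on a fixed decision set.*

*(b) For every $n\ge2$ there are a two-action model with standard Gaussian noise and a prior such that $R_n^*\le1$, while Thompson sampling has Bayesian regret at least $(\sqrt n-1)/8$ on a fixed decision set.*

It is also essential that the competing algorithm be exposed to the removal of actions. Suppose that actions 1 and 2 give no observation, and that one of them, chosen uniformly, has reward one while the other has reward zero. Suppose that action 3 has reward zero and reveals $\theta$. On the fixed set $\{1,2,3\}$, playing action 3 once gives regret one. LOS never plays it and has Bayesian regret $n/2$. An adaptive environment would simply withhold action 3.

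Exact integration over the posterior, on the other hand, is not essential. Appendix C shows that with at most $K$ actions, using $N$ posterior samples per round adds at most $2G\sqrt{K/N}$ per round to the bound.

## 5 Conclusion

We showed that every bandit algorithm can be run on data collected by any known sampling distribution, and that it then produces rankings whose loss is at most its regret. For adaptive decision sets from a family closed under subsets, this identifies the minimax regret with the value of a passive prediction problem, up to a factor of two. It also shows that one explicit Bayesian rule is within a factor of two of every algorithm in Bayesian regret.

Two questions remain open. One is whether an equally explicit rule, needing no forecaster, has a comparable frequentist guarantee. The other is for which fixed decision sets the removal of actions changes the minimax regret by only a constant factor. For those sets, our results also describe the fixed-set problem.

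## A Proof of Corollary 8

In each part we apply Theorem 7 to a known algorithm. Write $R_n'=\sum_t r_t'$ for the regret of the simulated run. A bound that holds with probability $1-O(1/n)$ gives a bound in expectation at an additive cost of $O(1)$.

(a) With known sparsity $s$, the algorithm of Abbasi-Yadkori et al. (2012) has regret $\tilde O(\sqrt{sdn})$ with high probability against adaptive decision sets.

(b) Jin (2026) proves that Repair-IX has expected regret of the stated order against adaptive lists of $K$ actions, which may depend on $\theta$. Smaller sets are padded by repeating an action.

(c) Zhao et al. (2023) give an algorithm for arbitrary decision sets whose regret is $\tilde O(d\sqrt{\sum_t\sigma_t^2}+d)$ with high probability, without knowledge of the variances. The simulated run has the same actions as LOS, and hence the same $\sigma_t$. Jensen's inequality gives the claim.

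(d) We may assume $|\Theta|\ge2$, since otherwise LOS has no regret. Let $\Lambda=\mathbf E\sum_t(1-f_\theta(X_t))$, which is the same in both runs. Consider FastCB with parameter $\gamma\ge2K$, using exponential weights under the logarithmic loss as its regression oracle. The per-round inequality of Foster and Krishnamurthy (2021), summed over the rounds, gives

$$\mathbf E[R_n']=O\big(K\Lambda/\gamma+\gamma\ln|\Theta|\big).$$

The run of LOS does not depend on $\gamma$, so we may take $\gamma=\max\{2K,\sqrt{K\Lambda/\ln|\Theta|}\}$. Then

$$\mathbf E[R_n]=O\big(\sqrt{K\Lambda\ln|\Theta|}+K\ln|\Theta|\big).$$

Substituting $\Lambda=\Lambda^*+\mathbf E[R_n]$ and solving for $\mathbf E[R_n]$ gives the result. ∎

## B Proof of Proposition 10

(a) Let $\theta$ be uniform on $\{1,2\}$ and let $f_\theta(a)=\mathbb 1\{a=\theta\}$. Under this law, the blind rule gives one of the actions probability at least $1/2$. By symmetry, say it is action 1. Let action 1 produce no observation, and let action 2 reveal $\theta$.

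Consider the algorithm that plays action 2 whenever it is available until $\theta$ is known, and plays optimally afterwards. Against any environment its regret is at most $B(1)=1$ or $B(2)=0$.

Now run the blind rule on the fixed set $\{1,2\}$. Its posterior does not change until it plays action 2. With probability at least $2^{-(t-1)}$ it has not done so before round $t$, and in that case its expected regret in round $t$ is $1/2$. Its Bayesian regret is therefore at least

$$\frac12\sum_{t=1}^n2^{-(t-1)}=1-2^{-n}.$$

(b) Let $\Delta=n^{-1/2}$ and let $\theta$ be uniform on $\{0,\Delta\}$. Action 1 has mean reward $1/n$ and action 2 has mean reward $\theta$. Playing action 2 whenever it is available has regret at most one, so $R_n^*\le1$.

Run Thompson sampling on $\{1,2\}$, and let $p_t=\nu_t(\{0\})$. The probability that $\theta=\Delta$ and $X_t=1$ is

$$\mathbf E[p_t(1-p_t)]\ge\tfrac12\,\mathbf E[\min\{p_t,1-p_t\}]=\tfrac14(1-\mathrm{TV}_t),$$

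where $\mathrm{TV}_t$ is the total variation distance between the laws of $H_{t-1}$ under the two parameters. The Kullback–Leibler divergence between these laws is at most $n\Delta^2/2=1/2$. Pinsker's inequality gives $\mathrm{TV}_t\le1/2$. The Bayesian regret is thus at least $n(\Delta-1/n)/8=(\sqrt n-1)/8$. ∎

## C LOS from Posterior Samples

In round $t$, draw $N$ independent pairs $(\theta_i,u_i)$. Here $\theta_i\sim\nu_t$, and independently $u_i$ is uniform on the interval of length $G$ that contains the mean rewards. Put

$$S^{(i)}=\{a\in D_t:f_{\theta_i}(a)>u_i\}.$$

*Sampled LOS* draws $X_t$ from a distribution $\hat\pi_t$ that maximizes $\sum_i\ln\pi(S^{(i)})$, where the sum runs over the nonempty sets. This is a concave program with $|D_t|$ variables and at most $N$ terms.

**Theorem 11 (Regret of Sampled LOS).** *If $|D_t|\le K$ for all $t$, then Theorem 7 holds for sampled LOS with the inequality*

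$$\mathbf E[r_t]\le2\,\mathbf E[r_t']+2G\sqrt{K/N},$$

*and hence with $2Gn\sqrt{K/N}$ added to the bound on $\mathbf E[R_n]$.*

*Proof.* For $a\in D_t$, $T\subseteq D_t\setminus\{a\}$ and $S\subseteq D_t$, define

$$\phi_{a,T}(S)=\begin{cases}0&\text{if }a\in S\text{ or }S=\emptyset,\\-1&\text{if }a\notin S\text{ and }S\cap T\ne\emptyset,\\ 1&\text{otherwise.}\end{cases}$$

Let $m_{a,T}$ be the expectation of $\phi_{a,T}(S^{(1)})$ given $(H_{t-1},D_t)$, and let $\hat m_{a,T}$ be the average over the $N$ samples.

Fix a ranking, and let $T_a$ be the set of actions that come after $a$. For every distribution $q$ and every nonempty $S$,

$$\sum_aq(a)\phi_{a,T_a}(S)=1-q(S)-2h(S),$$

and both sides vanish when $S=D_t$. By (1),

$$\mathbf E_{\theta\sim\nu_t}\big[\mathrm{Reg}(q,f_\theta)-2\,\mathrm{Loss}(q,\preceq,f_\theta)\big]=G\sum_aq(a)\,m_{a,T_a}.$$

Apply (2) and the derivative argument of Proposition 6, with $w_t(S)$ replaced by the empirical frequency of $S$. This shows that $\sum_a\hat\pi_t(a)\hat m_{a,T_a}\le0$ for every ranking. So, for $q=\hat\pi_t$ and all rankings at once, the last display is at most

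$$G\max_{a,T}\,(m_{a,T}-\hat m_{a,T}).$$

There are at most $K2^{K-1}\le4^{K}$ pairs $(a,T)$. By Hoeffding's lemma, each difference is sub-Gaussian with variance proxy $1/N$. The expected maximum is therefore at most $\sqrt{2K\ln 4/N}\le2\sqrt{K/N}$.

Given $(H_{t-1},D_t)$, the parameter $\theta$ is independent of all samples drawn so far and of the earlier draws of the forecaster. We may thus add the samples to $\mathcal F_t$ in the proof of Theorem 7, and use the bound just obtained in place of Proposition 6. ∎
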